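# A Short Proof of Asymptotic Normality, with a Corrected Centering, in the Single-Index Model for Spatial Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang and Loh (2017) stated that their profile kernel estimator of a single-index intensity is consistent if $nh^2\to\infty$, and asymptotically normal about the true coefficient if $nh^4\to\infty$. Here $n$ is the scale of the window and $h\to0$ is the bandwidth. We show that the second statement is false once their density assumption is read in a form that can be satisfied. We then give a short proof of consistency and of a corrected normal limit, both for all $h\to0$ with $nh^2\to\infty$. We assume an explicit version of their conditions, including uniform density bounds, fast enough polynomial mixing, identifiability and nondegeneracy. The corrected limit has their covariance and is centered at a deterministic value depending on $h$. The original centering is valid exactly when an explicit bias term is $o(1/n)$. Under additional Lipschitz conditions, this holds if $nh^3\to0$.

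*Key words and phrases:* Asymptotic normality, consistency, Morrey's inequality, single-index model, smoothing bias, spatial point processes.

## 1. Introduction

A basic task with an inhomogeneous point pattern is to explain its intensity by spatial covariates. For parametric intensities, maximizing the Poisson likelihood gives consistent and asymptotically normal estimators for many non-Poisson processes (Schoenberg (2005), Waagepetersen and Guan (2009)).

Fang and Loh (2017), hereafter FL, left the link function unknown. Given a stationary covariate process $Z$ with values in $\mathbb R^p$, $p\ge2$, their planar point process $X$ has intensity $\lambda(Z(s))$, where
$$\lambda(z)=\rho(z^T\beta_0),\qquad\|\beta_0\|=1.\tag{1.1}$$
It is observed in a window $W_n$ with area of order $n^2$. Following Ichimura (1993), they replace $\rho$ by a kernel estimate with bandwidth $h=h_n\to0$ and maximize the likelihood. Their Theorem 1 gives consistency if $nh^2\to\infty$. Their main result, Theorem 2, states that if $nh^4\to\infty$, the $p-1$ free coordinates $\theta$ of the index satisfy
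$$|W_n|^{1/2}\Sigma_n^{-1/2}V_n(\hat\theta_n-\theta_0)\xrightarrow{D}N(0,I),\tag{1.2}$$
with $V_n$ and $\Sigma_n$ as in Section 2. The proofs rest on supplementary lemmas numbered up to A.16, the spatial Bernstein inequality of Zhu and Lahiri (2007), and arguments from Ichimura (1993). We know of no other proof for this estimator.

We do not prove their Theorem 2 as printed, because it is false. Its bandwidth condition does not limit the smoothing bias, and we give an example in which (1.2) fails for every bandwidth sequence it allows. Under the explicit version of their assumptions in Section 3.1, we prove (1.2) with $\theta_0$ replaced by a deterministic $\theta_h$. This holds on the range $nh^2\to\infty$, which contains theirs. We also determine exactly when $\theta_h$ can be replaced by $\theta_0$. Thus, under these assumptions and on this range, (1.2) is proved in every case in which it is true.

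The proof expands the criterion once in the empirical measures. One moment bound controls the resulting terms, Fourier inversion handles the quadratic remainder, and Morrey's inequality makes the bounds uniform. It needs no exponential inequality, truncation or covering argument, and no uniform convergence rates for derivatives of the estimated link.

The individual tools are known. The Fourier treatment of kernel estimators goes back to Parzen (1962) and, for dependent data, to Bierens (1983) and Andrews (1995). Sobolev inequalities are used for likelihood fields by, for example, Yoshida (2011). Our moment bound is of the type in Doukhan (1994, Section 1.4), and our central limit argument is Bernstein's blocking method; both are proved here. Among recent work, Lin et al. (2024) study a cross-fitted estimator for point processes in which the argument of the unknown function is free of the parameter. Xu et al. (2026) use a smoothed population criterion, as we do, for a different single-index estimator with independent Gaussian predictors. They observe that rotational symmetry removes the bias of the score and that correlated designs need not do so.

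Section 2 describes the estimator and the expansion. Section 3 gives the theorems, Section 4 the counterexample, and Section 5 a discussion. The lemmas are proved in the Appendix.

## 2. Method

Let $P$ be the law of $Z(0)$ and $\mathcal Z$ its support. For a measure $\mu$, write $\mu\phi=\int\phi\,d\mu$. Define two random measures on $\mathcal Z$ by
$$\mu_n\phi=\frac1{|W_n|}\sum_{s\in X\cap W_n}\phi(Z(s)),\qquad\nu_n\phi=\frac1{|W_n|}\int_{W_n}\phi(Z(s))\,ds.$$
The pair $Q_n=(\mu_n,\nu_n)$ has mean $Q=(\lambda P,P)$. Put $\Delta=(\Delta_1,\Delta_2)=Q_n-Q$. For a pair of functions, write $\langle Q_n,(\phi_1,\phi_2)\rangle=\mu_n\phi_1+\nu_n\phi_2$, and likewise for $Q$ and $\Delta$.

With $k_\beta(z,y)=h^{-1}K\{(z-y)^T\beta/h\}$, let
$$w_\beta(z)=(w_1,w_2)=\int k_\beta(z,y)\,Q(dy),\qquad e_\beta(z)=\int k_\beta(z,y)\,\Delta(dy).$$
The kernel estimate of the link is the ratio of the two coordinates of $w_\beta+e_\beta$, and its population version is $r_\beta=w_1/w_2$. Both approximate
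$$r^*_\beta(z)=\rho^*(z^T\beta;\beta),\qquad\rho^*(u;\beta)=E\{\lambda(Z(0))\mid Z(0)^T\beta=u\}.$$
Let $\ell(x)=(\log x,-x)$ and $F(x_1,x_2)=\ell(x_1/x_2)$. The criterion (2.4) of FL and its population version are
$$\hat l_n(\beta)=\langle Q_n,F(w_\beta+e_\beta)\rangle,\qquad L_h(\beta)=\langle Q,F(w_\beta)\rangle=P(\lambda\log r_\beta-r_\beta).$$
Both are even in $\beta$. We therefore take $\beta_{01}>0$, and let $\hat\beta_n$ and $\beta_h$ be any global maximizers of $\hat l_n$ and $L_h$ over $\mathbb S=\{\|\beta\|=1,\ \beta_1\ge0\}$. The proof of Theorem 1 shows that $\hat l_n$ is well defined with probability tending to one.

Our argument rests on the identity
$$\hat l_n=L_h+\Lambda+R,\tag{2.1}$$
where, dropping the subscript $\beta$,
$$\begin{aligned}\Lambda&=\langle\Delta,F(w)\rangle+\langle Q,F'(w)e\rangle,\\ R&=\langle\Delta,F'(w)e\rangle+\langle Q_n,F(w+e)-F(w)-F'(w)e\rangle.\end{aligned}\tag{2.2}$$
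The term $\Lambda$ is linear in $\Delta$, and $R$ is of second order.

Use the coordinates $\beta(\theta)=(1,\theta^T)^T/(1+\|\theta\|^2)^{1/2}$, and let $\theta_0,\theta_h,\hat\theta_n$ correspond to $\beta_0,\beta_h,\hat\beta_n$. A dot denotes differentiation in $\theta$, and $\nabla$ differentiation in $\beta$. Let $H$ be the Jacobian of $\beta(\theta)$ at $\theta_0$. With $U=Z(0)^T\beta_0$ and $u=z^T\beta_0$, put
$$\tilde z=z-E\{Z(0)\mid U=u\},\qquad\psi(z)=\frac{\rho'(u)}{\rho(u)}H^T\tilde z.$$
Finally, let $M(ds)=X(ds)-\lambda(Z(s))\,ds$ and
$$S_n=|W_n|^{-1/2}\int_{W_n}\psi(Z)\,dM,\qquad\Sigma_n=\operatorname{Var}(S_n\mid Z),$$
$$V_n=\nu_n(\lambda\psi\psi^T),\qquad V=P(\lambda\psi\psi^T).$$

These are the matrices $V_n$ and $\Sigma_n$ of FL. Indeed $\tilde z^T\beta_0=0$, so $H^T\tilde z=\beta_{01}(\tilde z_2,\dots,\tilde z_p)^T$, and $\beta_{01}\rho'$ is the derivative of their rescaled link. If $X$ has pair correlation function $g$ given $Z$, Campbell's formula gives their expression
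$$\Sigma_n=V_n+\frac1{|W_n|}\iint_{W_n^2}(\lambda\psi)(Z(s))\,(\lambda\psi)(Z(t))^T\{g(s,t)-1\}\,ds\,dt.$$

## 3. Theoretical Results

As in FL, the mixing coefficient $\alpha(m;b)$ of a process is the supremum of $|\Pr(A_1\cap A_2)-\Pr(A_1)\Pr(A_2)|$. The supremum is over events determined by the process on two sets of area at most $b$ and at distance at least $m$. We write $\|\cdot\|_a$ for the $L^a$ norm of a random variable, and $c,C$ for positive constants.

### 3.1. Assumptions

Conditions B1–B7 correspond to A1–A7 of FL.

**B1.** $Z$ is measurable, stationary and bounded.

**B2.** $W_n=[a_1n,a_2n]\times[b_1n,b_2n]$ with $a_1<a_2$ and $b_1<b_2$. For all unit squares $B$, $E\{X(B)^{4p+5}\}\le C$.

**B3.** For all unit $\beta$, $Z(0)^T\beta$ has a density $f(\cdot;\beta)\le C$. For all small $h$, $\int k_\beta(z,y)P(dy)\ge c$ for all unit $\beta$ and all $z\in\mathcal Z$.

**B4.** $\rho^*$ has bounded continuous first derivatives in $(u,\beta)$, and $c\le\rho^*\le C$. We take $\rho=\rho^*(\cdot;\beta_0)$.

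**B5.** Given $Z$, the process $X$ satisfies $\alpha(m;b)\le Cm^{-\tau}b^\delta$ for $m,b\ge1$, where $\delta>0$ and $\tau>\max(4p+4,2\delta)$.

**B6.** The mixing coefficient of $Z$ satisfies the same bound.

**B7.** $K$ is symmetric, vanishes outside $[-1,1]$, integrates to one, and has a Lipschitz second derivative.

**B8.** If $\beta\in\mathbb S$ and $r^*_\beta=\lambda$ $P$-almost everywhere, then $\beta=\beta_0$.

**B9.** $V$ is positive definite and $\|\Sigma_n^{-1}\|=O_p(1)$.

**Remark 1.** Assumption A3 of FL asks for a smooth density with $f(Z(0)^T\beta;\beta)\ge c$. If smoothness is meant on all of $\mathbb R$, no bounded covariate satisfies it, since a continuous density with compact support takes values in $(0,c)$ with positive probability. We read A3 on the support, taken to be an interval, with bounds $c\le f\le C$ uniform in $\beta$. For $K\ge0$ this implies B3, because half of the kernel window lies in the support. For signed kernels, B3 keeps the denominator of the estimate away from zero. The uniform upper bound is not printed in FL. On the other hand, our theorems use none of their three derivatives of $f$.

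**Remark 2.** FL leave the moment order to be fixed in the proof and state the mixing bounds for unspecified $\tau,\delta>0$. We require the explicit values above, with the moment bound uniform in location. We read the mixing of $X$ conditionally on $Z$, as for its intensity and pair correlation.

**Remark 3.** B8 is the identifiability that FL invoke in proving their Theorem 1. B9 makes explicit the nondegeneracy behind the standardization in (1.2).

### 3.2. Consistency

To differentiate freely, let $\beta$ range over the shell $\mathcal B=\{1/2<\|\beta\|<2\}$, with $r^*_\beta=r^*_{\beta/\|\beta\|}$. Rescaling $h$ shows that B3 persists on $\mathcal B$. Put $\mathcal B_h=\{\|\beta-\beta_0\|<h\}$.

Let $\mathcal O$ be a fixed ball or shell in $\mathbb R^d$, and let $a>d$. Morrey's inequality (Evans (2010, Section 5.6.2)) bounds the supremum and the $(1-d/a)$-Hölder seminorm of a $C^1$ function $G$ on $\mathcal O$ by $C\{\int_{\mathcal O}(|G|^a+\|G'\|^a)\}^{1/a}$. Suppose $G$ is random and $\|G(x)\|_a+\|G'(x)\|_a\le\epsilon_n$ for each $x$. Taking $a$-th powers and expectations gives
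$$\sup_x|G(x)|+\sup_{x\ne x'}\frac{|G(x)-G(x')|}{\|x-x'\|^{1-d/a}}=O_p(\epsilon_n).\tag{3.1}$$

**Theorem 1.** *Under B1–B8, if $h\to0$ and $nh^2\to\infty$, then $\hat\beta_n\to\beta_0$ in probability.*

**Proof.** By Lemma A.1, $\|\Delta\phi\|_{2p+2}\le C\sup|\phi|/n$. Let $J$ be a compactly supported $C^1$ function. Then $h^{-1}J\{(u-y^T\beta)/h\}$ and its gradient in $(u,\beta)$ are $O(h^{-2})$ and vanish for large $|u|$. So (3.1), on a ball in $\mathbb R^{p+1}$, gives
$$\sup_{u\in\mathbb R,\,\beta\in\mathcal B}\Big\|\int h^{-1}J\Big(\frac{u-y^T\beta}h\Big)\Delta(dy)\Big\|=O_p\Big(\frac1{nh^2}\Big)=o_p(1).\tag{3.2}$$

Taking $J=K$ shows that $e_\beta=o_p(1)$ uniformly. By Lemma A.2(a), $r_\beta-r_\beta^*\to0$ uniformly, so by B3 and B4 the vector $w_\beta$ stays in a compact subset of $(0,\infty)^2$. Hence $F(w_\beta+e_\beta)=\ell(r^*_\beta)+o_p(1)$ uniformly. The total masses of $Q_n$ are $O_p(1)$, and (3.1) gives $\sup_\beta|\langle\Delta,\ell(r^*_\beta)\rangle|=O_p(1/n)$. Thus $\hat l_n$ converges uniformly in probability to the continuous function $\langle Q,\ell(r^*_\beta)\rangle$.

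For any function $r$ with values in a fixed compact subset of $(0,\infty)$, Taylor's formula gives
$$cP(r-\lambda)^2\le\langle Q,\ell(\lambda)-\ell(r)\rangle\le CP(r-\lambda)^2.\tag{3.3}$$
By B8, the limit therefore has the unique maximizer $\beta_0$ on the compact set $\mathbb S$, and the result follows. ∎

### 3.3. Asymptotic normality

Let $b_h=\dot L_h(\theta_0)$.

**Theorem 2.** *Under B1–B9, if $h\to0$ and $nh^2\to\infty$, then*
$$|W_n|^{1/2}\Sigma_n^{-1/2}V_n(\hat\theta_n-\theta_h)\xrightarrow{D}N(0,I),\qquad\theta_h-\theta_0=\{V^{-1}+o(1)\}b_h.$$
*Moreover, (1.2) holds if and only if $nb_h\to0$.*

**Proof.** We first locate both maximizers within $o_p(h)$ of $\beta_0$. For $\beta\in\mathbb S$,
$$P(r_\beta-\lambda)^2\ge P(r^*_\beta-\lambda)^2\ge c\|\beta-\beta_0\|^2.\tag{3.4}$$
The first inequality holds because $r^*_\beta$ is the $L^2(P)$ projection of $\lambda$ on the functions of $z^T\beta$. Away from $\beta_0$, the second follows from B8 and compactness. At $\theta_0$, the chain rule shows that $\dot r^*$ is $\lambda\psi$ plus a function of $u$. These two terms are orthogonal, so $P(\dot r^*\dot r^{*T})\ge cV$, which gives the second inequality near $\beta_0$.

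By Lemma A.2(c), $P(r_{\beta_0}-\lambda)^2=o(h^2)$. With (3.3) and (3.4), this yields, uniformly on $\mathbb S$,
$$L_h(\beta_0)-L_h(\beta)\ge c\|\beta-\beta_0\|^2-o(h^2).$$
By (2.1) and Lemmas A.3 and A.4, $\sup|\hat l_n-L_h|=O_p(1/n)=o_p(h^2)$. Hence $\theta_h-\theta_0=o(h)$ and $\hat\theta_n-\theta_0=o_p(h)$.

Next, along any sequence $\theta=\theta_0+o(h)$, Lemma A.2 gives $r-\lambda=o(h)$, $\dot r\to\lambda\psi$ and $\ddot r=O(1/h)$, boundedly and almost everywhere. Therefore
$$\ddot L_h(\theta)=P\{(\lambda/r-1)\ddot r-\lambda\dot r\dot r^T/r^2\}\to-V.$$
As the sequence is arbitrary, the convergence is uniform on any ball of radius $o(h)$ about $\theta_0$. Integrating from $\theta_h$, where $\dot L_h$ vanishes, we get
$$b_h=\{V+o(1)\}(\theta_h-\theta_0),\qquad\dot L_h(\hat\theta_n)=-\{V+o_p(1)\}(\hat\theta_n-\theta_h).$$
The derivative of (2.1) vanishes at $\hat\theta_n$ with probability tending to one. Lemmas A.3 and A.4 then give
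$$\{V+o_p(1)\}(\hat\theta_n-\theta_h)=|W_n|^{-1/2}S_n+o_p(1/n).$$
By Lemma A.1, $E\|S_n\|^2\le C$ and $V_n\to V$ in probability. So $|W_n|^{1/2}V_n(\hat\theta_n-\theta_h)=S_n+o_p(1)$, and the normal limit follows from B9 and Lemma A.5.

Finally, the left side of (1.2) is $\Sigma_n^{-1/2}S_n+D_n+o_p(1)$, where $D_n=|W_n|^{1/2}\Sigma_n^{-1/2}V_n(\theta_h-\theta_0)$ depends only on $Z$. By Lemma A.5 its characteristic function is $\exp(-\|t\|^2/2)\,E\exp(it^TD_n)+o(1)$. Thus (1.2) is equivalent to $D_n=o_p(1)$. Since $\Sigma_n$, $V_n$ and their inverses are $O_p(1)$, this is equivalent to $nb_h\to0$. ∎

### 3.4. Bias

At $\beta_0$, regard $r$ and $w_2$ as functions of $u$. Put $f=f(\cdot;\beta_0)$ and $\eta(u)=H^TE\{Z(0)\mid U=u\}$. We have $b_h=P\{(\lambda/r-1)\dot r\}$. Differentiating $r=w_1/w_2$ and conditioning on $U$ gives
$$b_h=\int\frac{\rho(u)-r(u)}{r(u)}\,\Gamma(u)f(u)\,du,\tag{3.5}$$
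where
$$\Gamma(u)=\frac1{h^2w_2(u)}\int K'\Big(\frac{u-v}h\Big)\{\eta(u)-\eta(v)\}\{\rho(v)-r(u)\}f(v)\,dv.\tag{3.6}$$

**Corollary 1.** *Under the conditions of Theorem 2, (1.2) holds in either of the following cases:*

*(a) $\eta$ is constant, as it is when $P$ is spherically symmetric;*

*(b) the support of $U$ is an interval on which $f$, $\eta$ and $\rho'$ are Lipschitz, and $nh^3\to0$.*

**Proof.** In case (a), $\Gamma=0$. In case (b), both expressions in braces in (3.6) are $O(h)$, so $\Gamma=O(h)$. Also $\rho-r=O(h)$ throughout the support. By the symmetry of $K$, $\rho-r=O(h^2)$ at distance more than $h$ from the endpoints. Hence $b_h=O(h^3)$. ∎

## 4. A Counterexample

Take three independent copies of a continuous, centered, stationary Gaussian field with unit variance and compactly supported covariance. Divide the resulting vector by its length to obtain a field $Y(s)$, uniformly distributed on the unit sphere of $\mathbb R^3$. Let
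$$Z=(Y_1,\,Y_1+Y_2)^T,\qquad\beta_0=(1,0)^T,\qquad\rho(u)=2+u\quad(|u|\le1).$$
Given $Z$, let $X$ be Poisson with intensity (1.1). Let $K$ be any nonnegative kernel satisfying B7.

**Proposition 1.** *This model satisfies B1–B9. It also satisfies A1–A7 of FL, with A3 read on the support and the mixing bounds read for $m,b\ge1$. If $h\to0$ and $nh^4\to\infty$, the left side of (1.2) tends to $+\infty$ in probability.*

**Proof.** The pair $(X,Z)$ is stationary with a finite range of dependence, and the counts have all moments. So the mixing bounds hold for every $\tau$, with or without conditioning on $Z$.

We have $Z^T\beta=A^TY$ with $A=(\beta_1+\beta_2,\beta_2,0)^T\ne0$. By Archimedes' theorem this variable is uniform on $[-\|A\|,\|A\|]$, so its density is constant on its support and bounded above and below uniformly in $\beta$. On that support, symmetry gives $\rho^*(u;\beta)=2+uA_1/\|A\|^2\in[1,3]$. This function extends smoothly to satisfy B4, and $r^*_\beta=\lambda$ only if $\beta_2=0$. Also $H=(0,1)^T$, $V=E\{Y_2^2/(2+Y_1)\}>0$ and $\Sigma_n=V_n$. All the assumptions follow.

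Here $\eta(u)=u$, so (3.6) reads $\Gamma(u)=-h\,\partial r(u)/\partial h$. For $|u|\le1-h$ we have $r=\rho$. For $u=\pm(1-hx)$ with $0\le x\le1$, direct integration gives
$$\rho(u)-r(u)=\pm h\kappa(x),\qquad\kappa(x)=\frac{\int_{-x}^1tK(t)\,dt}{\int_{-x}^1K(t)\,dt}.$$
Differentiating in $h$ at fixed $u$ gives $\Gamma(u)=\pm h\{\kappa(x)-x\kappa'(x)\}$. Now $f=1/2$, and $r$ tends to $3$ and $1$ at the two ends. Thus (3.5) yields
$$\frac{b_h}{h^3}\to\frac12\Big(\frac13+1\Big)\int_0^1\kappa(\kappa-x\kappa')\,dx=\int_0^1\kappa^2\,dx>0,$$
where we integrated by parts and used $\kappa(1)=0<\kappa(0)$.

If $nh^4\to\infty$, then $nh^2\to\infty$ and $nh^3\to\infty$. By Theorem 2, $n(\hat\theta_n-\theta_h)=O_p(1)$ while $n(\theta_h-\theta_0)\to+\infty$. ∎

## 5. Discussion

The covariance found by FL is correct under B1–B9. What their statement lacks is an upper restriction on the bandwidth. In the setting of Corollary 1(b), their conclusion holds for $n^{-1/2}\ll h\ll n^{-1/3}$, and the calculation in Section 4 shows that the upper limit is sharp. This range contains the order $n^{-2/5}$ used in their simulations, which the condition $nh^4\to\infty$ excludes. Our results concern deterministic bandwidths and compactly supported kernels. We have not tried to minimize the moment and mixing exponents.

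## Appendix

Throughout, $q=p+1$, $h\to0$, $nh^2\to\infty$, and B1–B7 hold. We use the covariance inequality of Davydov (1968). If two variables generate $\sigma$-fields with mixing coefficient $\alpha$, and $1/a+1/b<1$ with $a,b\in(1,\infty]$, then
$$|\operatorname{Cov}(\xi,\xi')|\le C\alpha^{1-1/a-1/b}\|\xi\|_a\|\xi'\|_b.\tag{A.1}$$

**Lemma A.1.** *There is $\gamma>0$ such that, if $|\phi|\le1$ and the Borel set $B$ is covered by $N$ squares of the unit lattice, then*
$$\Big\|\int_B\phi(Z)\,dM\Big\|_{2q}+\Big\|\int_B\{\phi(Z)-P\phi\}\,ds\Big\|_{2q}\le CN^{1/2}(P|\phi|)^\gamma.$$
*In particular, $\|\Delta\phi\|_{2q}\le Cn^{-1}(P|\phi|)^\gamma$.*

**Proof.** Write either integral as a sum $\sum_i\xi_i$ over the squares, indexed by points of $\mathbb Z^2$. We have $\|\xi_i\|_1\le CP|\phi|$ and, by B2, $\|\xi_i\|_{4q+1}\le C$. Hölder's inequality gives $\sigma:=\max_i\|\xi_i\|_{4q}\le C(P|\phi|)^\gamma$.

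For a tuple $(i_1,\dots,i_{2q})$, let $m$ be the largest distance from an entry to its nearest other entry. Separate the corresponding centered factor from the rest using (A.1), with $a=4q$ and $b=4q/(2q-1)$. For the first integral, do this conditionally on $Z$ and then take expectations. With Hölder's inequality, which alone suffices for bounded $m$, we get
$$|E\,\xi_{i_1}\cdots\xi_{i_{2q}}|\le C(1+m)^{-\tau/2}\sigma^{2q}.$$

For $x\ge1$, at most $CN^qx^{2q}$ tuples have $m\le x$. To see this, join entries at distance at most $x$. No entry is isolated, so there are at most $q$ components. Choose $q$ entries freely, including one from each component. Each of the other $q$ entries then has at most $Cx^2$ possible positions.

Summing over $x=2^j$ gives $E(\sum_i\xi_i)^{2q}\le CN^q\sigma^{2q}\sum_{j\ge0}2^{j(2q-\tau/2)}$, and the series converges because $\tau>4q$. The last claim follows from $\Delta_1\phi=|W_n|^{-1}\int_{W_n}\phi(Z)\,dM+\Delta_2(\lambda\phi)$. ∎

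For a family of functions $\phi_\beta$ and $j\le2$, put
$$[\phi]_j=\max_{0\le i\le j}\sup\|h^i\nabla^i\phi_\beta\|.$$
The supremum is over arguments in $\mathcal Z$ and over $\beta$ in a stated set. By B3, slabs of width $2h$ have $P$-measure at most $Ch$. Leibniz's rule therefore gives
$$[\phi\chi]_j\le C[\phi]_j[\chi]_j,\qquad\Big[\int k_\beta(z,y)\phi_\beta(z,y)P(dy)\Big]_j\le C[\phi]_j.\tag{A.2}$$
In the last bound only pairs with $|(z-y)^T\beta|\le h$ count on the right. In particular, $[w]_2+[1/w_2]_2\le C$ on $\mathcal B$.

**Lemma A.2.** *(a) On $\mathcal B$, $[r-r^*]_1\le Ch$.*

*(b) On $\mathcal B_h$, $[r-\lambda]_2\le Ch$.*

*(c) If $\beta=\beta_0+o(h)$, then $(r_\beta-\lambda)/h\to0$ and $\nabla r_\beta\to\rho'(u)\tilde z$, boundedly and $P$-almost everywhere.*

**Proof.** The definition of $r_\beta$ gives the first identity below, and conditioning on $y^T\beta$ gives the second:
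$$w_2(r_\beta-\lambda)(z)=\int k_\beta(z,y)\{\lambda(y)-\lambda(z)\}P(dy),\tag{A.3}$$
$$w_2(r_\beta-r^*_\beta)(z)=\int k_\beta(z,y)\{r^*_\beta(y)-r^*_\beta(z)\}P(dy).\tag{A.4}$$
Suppose $|(z-y)^T\beta|\le h$. By B4, the expression in braces in (A.4) is $O(h)$ and has a bounded gradient. The one in (A.3) is free of $\beta$, and is $O(h)$ if $\beta\in\mathcal B_h$. So (A.2) gives (a) and (b).

By (b), it suffices to prove (c) at $\beta_0$. Put $x=(z-y)^T\beta_0/h$. For bounded $\phi$ and bounded $J$ supported in $[-1,1]$, Lebesgue's differentiation theorem gives, for almost every $u$,
$$h^{-1}\int J(x)\phi(y)P(dy)\to f(u)\,E\{\phi(Z(0))\mid U=u\}\int J.$$
In particular, $w_2\to f(u)\ge c$ for $P$-almost every $z$. For $|x|\le1$ we have $\lambda(y)-\lambda(z)=-h\rho'(u)x+o(h)$. Since $\int xK(x)\,dx=0$, the right side of (A.3) is $o(h)$. Since $\int xK'(x)\,dx=-1$, its gradient tends to $f(u)\rho'(u)\tilde z$. The gradient of the left side is $w_2\nabla r+(r-\lambda)\nabla w_2=w_2\nabla r+o(1)$, and (c) follows. ∎

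**Lemma A.3.** *We have $\sup_{\mathcal B}|\Lambda|=O_p(1/n)$. For any random $\bar\theta=\theta_0+o_p(h)$,*
$$\dot\Lambda(\bar\theta)=|W_n|^{-1/2}S_n+o_p(1/n).$$

**Proof.** Let $\chi_\beta=(1/w_1,-1/w_2)$, so that $[\chi]_2\le C$. By Fubini's theorem, $\Lambda(\beta)=\langle\Delta,\phi_\beta\rangle$, where
$$\phi_\beta=\ell(r_\beta)+d_\beta,\qquad d_\beta(y)=\int k_\beta(z,y)\,(\lambda-r_\beta)(z)\,\chi_\beta(z)\,P(dz).$$
In $d_\beta$ we may replace $\lambda$ by $r^*_\beta$, since the other terms depend on $z$ only through $z^T\beta$. Lemma A.2 and (A.2) then give $[d]_1\le Ch$ on $\mathcal B$. Without the replacement they give $[d]_2\le Ch$ on $\mathcal B_h$. Thus $\phi_\beta$ and $\nabla\phi_\beta$ are bounded on $\mathcal B$, and $h\nabla^2\phi_\beta$ is bounded on $\mathcal B_h$.

Lemma A.1 and (3.1) now give the first claim. Applied to $t\mapsto\nabla\Lambda(\beta_0+ht)$ on the unit ball, they show that its supremum and Hölder seminorm are $O_p(1/n)$. Hence $\dot\Lambda(\bar\theta)=\dot\Lambda(\theta_0)+o_p(1/n)$.

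At $\theta_0$,
$$\dot d(y)=\int(\lambda-r)(\dot k\chi+k\dot\chi)\,P(dz)-\int k\chi\,(\dot r-\lambda\psi)\,P(dz).$$
The inserted term $\lambda\psi$ contributes nothing, because it has conditional mean zero given $U$. Integrating over $y$ and using Lemma A.2(c),
$$P\|\dot d\|\le Ch^{-1}P|\lambda-r|+CP\|\dot r-\lambda\psi\|\to0.$$
So $\dot\phi$ is bounded and tends to $(\psi,-\lambda\psi)$ in $L^1(P)$. By Lemma A.1,
$$\dot\Lambda(\theta_0)=\Delta_1\psi-\Delta_2(\lambda\psi)+o_p(1/n)=|W_n|^{-1/2}S_n+o_p(1/n).\qquad∎$$

**Lemma A.4.** *We have $\sup_{\mathcal B}|R|+\sup_{\mathcal B_h}\|\nabla R\|=O_p(n^{-2}h^{-2})=o_p(1/n)$.*

**Proof.** Apply (3.2) with $J=K$ and with a smooth $J\ge1_{[-1,1]}$. This gives events $\Omega_n$, of probability tending to one, on which two statements hold for all $\beta\in\mathcal B$. First, the segment from $w$ to $w+e$ lies in a fixed compact subset of $(0,\infty)^2$. Second,
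$$(\mu_n+\nu_n)\{y:|y^T\beta-v|\le h\}\le Ch\qquad\text{for all }v\in\mathbb R.\tag{A.5}$$
By (A.5) and B3, $[e]_2\le C$ on $\Omega_n$. It suffices to prove that, for each $\beta\in\mathcal B$,
$$\|1_{\Omega_n}h^j\nabla^jR(\beta)\|_q\le Cn^{-2}h^{-1},\qquad j=0,1,2.\tag{A.6}$$
The lemma then follows by applying (3.1) to $1_{\Omega_n}R$ on $\mathcal B$, and to $t\mapsto1_{\Omega_n}\nabla R(\beta_0+ht)$ on the unit ball.

Fix $\beta$. Expanding the powers of $z-y$ shows that each entry of $h^m\nabla^me_\beta(z)$, $m\le2$, is a finite sum of monomials in $z$ multiplied by functions $\varepsilon(z^T\beta)$ of the form
$$\varepsilon(v)=\int h^{-1}J\Big(\frac{v-y^T\beta}h\Big)\varphi(y)\,\Delta_l(dy).$$
Here $J\in\{K,K',K''\}$, $\varphi$ is a monomial, and $l\in\{1,2\}$. Each such $J$ is Lipschitz with compact support. Its Fourier transform therefore satisfies $\int(1+\omega^2)|\hat J|^2<\infty$, and so $\int|\hat J|<\infty$. By Lemma A.1,
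$$\|\hat\varepsilon(\omega)\|_{2q}=|\hat J(h\omega)|\,\Big\|\int\varphi(y)\exp(-i\omega y^T\beta)\,\Delta_l(dy)\Big\|_{2q}\le Cn^{-1}|\hat J(h\omega)|.\tag{A.7}$$

Applying $h^j\nabla^j$ to the first term of $R$ in (2.2) gives a finite sum of terms
$$\int\phi(z)\varepsilon(z^T\beta)\,\Delta_{l'}(dz)=\frac1{2\pi}\int\hat\varepsilon(\omega)\Big\{\int\phi(z)\exp(i\omega z^T\beta)\,\Delta_{l'}(dz)\Big\}d\omega,$$
with $\phi$ bounded and nonrandom. By the Minkowski and Cauchy–Schwarz inequalities, (A.7) and Lemma A.1, each has $L^q$ norm at most $Cn^{-2}\int|\hat J(h\omega)|\,d\omega\le Cn^{-2}h^{-1}$.

The integrand in the second term of $R$ is $\int_0^1(1-t)F''(w+te)(e,e)\,dt$. On $\Omega_n$ we have $[w]_2+[e]_2\le C$, so $h^j\nabla^j$ of this integrand is bounded by $C\sum_{m\le2}\|h^m\nabla^me\|^2$. It remains to bound the integral of $\varepsilon(z^T\beta)^2$ against $\mu_n+\nu_n$.

Partition $\mathbb R$ into intervals $I$ of length $h$. On each, $h\sup_I\varepsilon^2\le2\int_I(\varepsilon^2+h^2\varepsilon'^2)$. By (A.5) and Plancherel's identity, on $\Omega_n$,
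$$\int\varepsilon(z^T\beta)^2\,(\mu_n+\nu_n)(dz)\le C\int(\varepsilon^2+h^2\varepsilon'^2)\,dv\le C\int(1+h^2\omega^2)|\hat\varepsilon(\omega)|^2\,d\omega.$$
By (A.7), the right side has $L^q$ norm at most $Cn^{-2}h^{-1}$. This proves (A.6). ∎

**Lemma A.5.** *If B9 also holds, then $E\{\exp(it^T\Sigma_n^{-1/2}S_n)\mid Z\}\to\exp(-\|t\|^2/2)$ in probability, for each $t$.*

**Proof.** Cut $W_n$ into $T=\lceil\log n\rceil$ equal vertical strips, and remove a gap of width $n/T^2$ from the right side of each. Write $S_n=\zeta_0+\zeta_1+\dots+\zeta_T$, where $\zeta_0$ collects the gaps. These terms are centered given $Z$, and Lemma A.1 gives $\|\zeta_j\|_4\le CT^{-1/2}$ for $0\le j\le T$. Given $Z$, the mixing coefficient between one shortened strip and the union of the others is at most $\alpha_n=C(n/T^2)^{-\tau}n^{2\delta}$. Since $\tau>2\delta$, this is bounded by a negative power of $n$.

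The vector $v=\Sigma_n^{-1/2}t$ depends only on $Z$ and is $O_p(1)$, so $v^T\zeta_0$ is negligible in conditional mean square. By (A.1), the conditional characteristic function of $\sum_{j\ge1}v^T\zeta_j$ differs from the product of the individual ones by at most $CT\alpha_n$. Also by (A.1), the conditional cross-covariances sum to $O_p(T\alpha_n^{1/2})$. Since $\operatorname{Var}(v^TS_n\mid Z)=\|t\|^2$, we obtain
$$\sum_{j\ge1}\operatorname{Var}(v^T\zeta_j\mid Z)=\|t\|^2+o_p(1),\qquad\sum_{j\ge1}E\{(v^T\zeta_j)^4\mid Z\}=O_p(1/T).$$
Lyapunov's theorem, applied along almost surely convergent subsequences, shows that the product tends to $\exp(-\|t\|^2/2)$ in probability. ∎
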